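# One Synergy, Two Fates: Sharp Weak-Selection Thresholds for the Symmetric N-Player Trust Game on Square Lattices with and without Hubs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Simulations of the symmetric N-player Trust Game indicate that super-linear payoffs help the prosocial strategy on a square lattice but hinder it on networks with hubs. We prove such a reversal for the stochastic Fermi dynamics with all four strategies present. Our networks are the square lattice and the same lattice with many leaves attached to every node. Our regime is weak selection in large populations: the selection strength tends to zero while its product with the population size diverges. We show that the strategy frequencies then obey a zero-sum replicator equation. With mutation on the same time scale, the stationary distribution concentrates at a unique rest point. We determine the long-run frequencies of this limiting dynamics. On the square lattice, investment vanishes under linear and sub-linear payoffs. Under super-linear payoffs, with at least two investors per group, it persists above a sharp productivity threshold through a rock–paper–scissors cycle. With sufficiently large hubs, the prosocial strategy takes over above a threshold and vanishes below it. Any super-linearity raises the large-hub limit of that threshold from 1/3 to 11/12.

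## I. Introduction

### A. Evolution of Trust on Networks

An investor who trusts takes a risk, because the trustee can keep the proceeds. N-player Trust Games describe this dilemma in groups [2]–[4]. In the symmetric N-player Trust Game (SNTG) of Lim and Masuda [1], every player takes both roles. There are four strategies, of which only one, $it$, both invests and repays. A parameter $r$ measures the productivity of prosocial behaviour. A parameter $w$ makes the return on investment sub-linear ($w<1$), linear ($w=1$) or super-linear ($w>1$).

Lim and Masuda found that investment disappears from an infinite well-mixed population for every $w$. In their network simulations, super-linearity helps $it$ on the square lattice and hinders it on Barabási–Albert networks. Two questions follow. How can a nonlinearity that is powerless in a well-mixed population sustain trust on a lattice? Why do hubs reverse its effect?

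### B. Existing Analyses and Rationale for the Present Approach

The network analysis in [1] compares the payoffs of two strategies in two fixed configurations: a straight border and the double star of [5]. It leaves out the strategy that invests but does not repay, which turns out to be decisive.

Pair approximation allows several strategies [6], [7] and has been applied to trust games [8], [9], but it is not exact on lattices. The coalescent formulas of [10] are exact to first order in the selection strength at fixed population size. They do not describe populations so large that weak selection outweighs random drift.

For such populations, Cox, Durrett and Perkins [11] and Durrett [12] developed a rigorous theory in three or more dimensions. Two dimensions behave differently because ancestral lineages always merge eventually. The closest two-dimensional results that we know, by Cox, Merle and Perkins [13] and Cox and Perkins [14], concern two types. The SNTG requires a theory in which four strategies compete at once.

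### C. Contributions

Under weak selection in large populations, we obtain:

- A closed equation for the four frequencies on square lattices with or without hubs, and the stationary state under mutation (Theorem 1).
- A sharp threshold and formulas for the long-run frequencies on the square lattice (Theorem 2).
- Sharp thresholds on lattices with large hubs (Theorem 3).
- A proof that the same change in $w$ rescues $it$ on one network and eliminates it on the other (Corollary 1).

**Table I.** Long-run outcomes of the limiting dynamics. The square-lattice entry for $w>1$ assumes at least two investors per group.

| Network | $w\le1$ | $w>1$ |
|---|---|---|
| Square lattice | investment vanishes for every $r$ | $it$ persists above $r_c(w)<1$; investment vanishes below |
| Lattice with large hubs | $it$ takes over above $r=1/3$; investment vanishes below | $it$ takes over above $r=11/12$; untrustworthy investors take over below |

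## II. Model

### A. Strategies

We use the game of [1]. As an investor, a player invests ($i$) or does not ($n$). As a trustee, the player is trustworthy ($t$) or untrustworthy ($u$). The strategy set is $\mathcal S=\{it,iu,nt,nu\}$.

### B. Payoffs

Fix $p,r\in(0,1)$ and $w>0$. In a group of $N$ players, a uniformly random set of $N_I=\min(\lceil Np\rceil,N-1)$ players act as investors, and the other $N_T$ act as trustees. Put
$$f(m)=\sum_{j=0}^{m-1}w^j,\qquad F=f(N_I).$$
If $m$ investors invest and $g_t$ trustees are trustworthy, the payoffs are
$$\Pi_i=\frac{g_t}{N_T}\Big(\frac{rf(m)}m+1\Big)-1,\qquad \Pi_n=0,\qquad \Pi_t=\frac{rf(m)}{N_T},\qquad \Pi_u=\frac{f(m)}{N_T}.\tag{1}$$
A player's payoff from the group is the expectation of (1) over the role assignment.

### C. Structured Populations

The network $\mathcal G_D$ is the periodic $L\times L$ square lattice with $D\ge0$ leaves attached to each lattice node. It has $Z=(D+1)L^2$ players. The case $D=0$ is the square lattice of [1]. For large $D$, it is a periodic counterpart of the double star. We call the lattice nodes *hubs*, and a hub together with its leaves a *star*.

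Each node and its neighbours form a group. The payoff $P_v$ of a node $v$ of degree $d_v$ is the sum over the $d_v+1$ groups containing it.

### D. Fermi Dynamics

Time is continuous. Node $v$ copies each neighbour $u$ at rate
$$\frac1{d_v}\,\frac1{1+e^{-\beta(P_u-P_v)}}=\frac{1+\tanh[\beta(P_u-P_v)/2]}{2d_v}.\tag{2}$$
At rate $\mu\ge0$, each node also adopts a uniformly random strategy. With $D,p,r,w$ fixed, we let $\beta\to0$ and $\beta Z\to\infty$. We impose no upper bound on $Z$.

## III. Results

### A. A Closed Equation for the Four Strategies

The coefficients of the equation come from neutral drift. Let $\eta_t$ be the dynamics with $\beta=\mu=0$ and two colours, 0 and 1, on the infinite version of $\mathcal G_D$. The initial colours are independent and fair. Let $\mathcal L_0$ be twice the generator of $\eta_t$, so that under $\mathcal L_0$ node $v$ copies each neighbour at rate $1/d_v$. A function is *local* if it depends on finitely many nodes.

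**Lemma 1.** *For adjacent hubs $x,y$, the quantity $4\log t\,\Pr[\eta_t(x)=1,\eta_t(y)=0]$ tends to a constant $\kappa\in(0,\infty)$. For every local $g$ vanishing on the two constant colourings, the limit*
$$\Lambda(g)=\lim_{t\to\infty}\frac{\mathbb E\,g(\eta_t)}{\Pr[\eta_t(x)=1,\eta_t(y)=0]}$$
*exists. The functional $\Lambda$ is linear, positive, and invariant under graph automorphisms and exchange of the colours. For every local $g$,*
$$\Lambda(\mathcal L_0g)=0.\tag{3}$$

See Appendix A for the proof.

For a colouring $\eta$, write $\nabla_v=\sum_{u\sim v}(\eta_v-\eta_u)$. Let colour 1 play $s$ and colour 0 play $s'$, and define
$$A_{ss'}=\frac14\,\Lambda\Big(\sum_{v\in\text{star }0}\nabla_vP_v\Big).\tag{4}$$
Up to a positive factor, this is the mean payoff difference across an edge joining an $s$ player to an $s'$ player. Exchanging the colours gives $A_{s's}=-A_{ss'}$.

We consider the limit
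$$\beta\to0,\qquad\beta Z\to\infty,\qquad\frac\mu\varepsilon\to\theta\in[0,\infty),\qquad\text{where }\varepsilon=\frac{\kappa\beta}{(D+2)\log(1/\beta)},\tag{5}$$
and the following equation on the simplex $\triangle^3$:
$$\dot y_s=R_{\theta,s}(\mathbf y)\equiv y_s(A\mathbf y)_s+\theta\Big(\frac14-y_s\Big).\tag{6}$$

**Theorem 1.** *Fix $D,p,r,w$ and take the limit (5).*

*(a) Suppose that the initial strategies are independent with common law $\mathbf y(0)$. For every $\tau>0$, the strategy frequencies at time $\tau/\varepsilon$ converge in probability to the solution $\mathbf y(\tau)$ of (6).*

*(b) If $\theta>0$, then (6) has a unique rest point $\mathbf y^\theta\in\triangle^3$. Under the stationary distribution of the Fermi dynamics, the frequencies converge in probability to $\mathbf y^\theta$.*

See Appendix B for the proof. The equation is quadratic, although the game has many players, because a mixed neighbourhood almost always descends from just two ancestors.

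We say that $s$ has *long-run frequency* $z$ if both of the following hold:

1. For $\theta=0$ and every interior $\mathbf y(0)$, the time average of $y_s$ over $[0,\tau]$ tends to $z$ as $\tau\to\infty$.
2. The stationary frequency $y^\theta_s$ tends to $z$ as $\theta\to0$.

The first condition includes the unbiased initial condition of [1]. In both, the limit (5) is taken first.

### B. Square Lattice

Let $D=0$, so that $N=5$. Appendix D constructs a random variable $K\in\{0,\dots,4\}$ whose law is symmetric about 2 and depends on no game parameter. It counts the co-members of colour 1 in a group of a player who is changing colour. Let $M$ be the number of colour-1 players among $N_I$ of these four co-members, drawn at random. Define
$$\bar f=\mathbb Ef(M),\qquad r_c(w)=\frac12+\frac{N_I}{4\bar f}.\tag{7}$$

**Theorem 2.** *On the square lattice, the following hold.*

*(a) If $r<r_c(w)$, then $it$ and $iu$ have long-run frequency 0.*

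*(b) If $r>r_c(w)$, then the long-run frequencies are in the proportions*
$$y_{it}^*:y_{iu}^*:y_{nt}^*:y_{nu}^*=N_I:\Big[(2r-1)\bar f-\frac{N_I}2\Big]:0:(1-r)F.\tag{8}$$

*(c) If $w\le1$ or $N_I=1$, then $r_c(w)\ge1$. If $N_I\ge2$, then $r_c$ is strictly decreasing, $r_c(1)=1$, and $r_c(w)\to1/2$ as $w\to\infty$. For $w\ge1$,*
$$\tfrac12\big[f(\lfloor N_I/2\rfloor)+f(\lceil N_I/2\rceil)\big]\le\bar f\le\tfrac12F.\tag{9}$$

See Appendix D for the proof.

Strategy $iu$ always beats $it$, and $nu$ always beats $iu$. Above the threshold, $it$ beats $nu$, which closes a cycle. The long-run frequency of $it$ jumps at the threshold. By (8), it then *decreases* as $w$ grows, because its exploiter and the exploiter's enemy collect the gains. This is the familiar response of cyclic competition [20].

### C. Lattice with Hubs

Put $r_h(w)=1/3$ for $w\le1$ and $r_h(w)=11/12$ for $w>1$.

**Theorem 3.** *Fix $p$, $w$ and $r\ne r_h(w)$. For every sufficiently large $D$, the following hold on $\mathcal G_D$.*

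*(a) If $r>r_h(w)$, then $it$ has long-run frequency 1.*

*(b) If $r<r_h(w)$ and $w\le1$, then $it$ and $iu$ have long-run frequency 0.*

*(c) If $r<r_h(w)$ and $w>1$, then $iu$ has long-run frequency 1.*

See Appendix E for the proof.

For $w\le1$, a hub earns mostly from its $D$ two-player groups. An $it$ hub surrounded by imitators is therefore much richer than any leaf. For $w>1$, the large groups pay exponentially more than the two-player groups. A hub belongs to only five large groups, and each leaf belongs to one, so the hub loses most of its relative advantage.

### D. The Reversal

Theorems 2 and 3 give the following.

**Corollary 1.** *Suppose that $r_c(w)<r<11/12$, and let $D$ be sufficiently large. Replacing linear payoffs by payoffs with parameter $w$ raises the long-run frequency of $it$ on the square lattice from 0 to a positive value. The same replacement lowers it on $\mathcal G_D$ from 1 to 0.*

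For example, take $p=3/5$, $r=9/10$ and $w=2$. Then (9) gives $2\le\bar f\le7/2$, so $r_c(2)\le7/8$. By (8), the frequency of $it$ on the square lattice rises from 0 to at least $3/5$.

## IV. Discussion

The opposite effects of synergy arise from different contests. On the square lattice, $it$ always loses to $iu$. It survives only if it can reclaim territory from $nu$, and synergy makes that possible. With hubs and linear payoffs, $it$ can defeat $iu$ directly. Synergy removes this protection for $1/3<r<11/12$. Everyone then invests in the long run, but nobody repays. Neither mechanism is visible in a comparison of $it$ with $nu$ alone.

The proof of Theorem 1 does not use the particular form of (1). It applies to any group game with finitely many strategies on these networks.

Our results have several limits. The error bounds decay only logarithmically in $\beta$ and say nothing about $\beta=10$, the baseline in [1], at which $it$ can spread on the lattice even with linear payoffs. The network $\mathcal G_D$ is not a Barabási–Albert network. Without mutation, a finite population eventually fixates, and Theorem 1(a) describes only times of order $1/\varepsilon$. We have not treated the threshold values themselves, and we know no closed form for the law of $K$.

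## Appendix

In Appendices A and B, constants $C$ may depend on $D$, the game, and the fixed sets, test functions and time horizon under consideration.

### A. Proof of Lemma 1

For $D=0$, asymptotics of this kind, including sharper estimates for three lineages, are in [13], [14]. The proof below covers every $D$.

*1) Random-walk estimates.* Let $Q_t(u,v)$ be the kernel, and $\Delta$ the generator, of the walk that jumps at rate $1/2$ to a uniform neighbour. It is reversible with respect to the degrees.

The walker's position within its star is a finite irreducible Markov chain. Its lattice coordinate is an independent simple random walk, run for the time that this chain spends at the hub. That time is exponentially concentrated about a positive multiple of $t$. The local central limit theorem [22] therefore gives
$$Q_t(u,v)\le\frac C{1+t},\qquad t\sum_{z\in O}Q_t(u,z)^2\to c_O>0,\tag{A.1}$$
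where $O$ is the set $\mathrm h$ of hubs or the set $\mathrm l$ of leaves. For $D=0$, omit all terms involving leaves. The maximal displacement up to time $t$ has second moment at most $C(1+t)$. Moreover,
$$\sum_z[Q_t(u,z)-Q_t(v,z)]^2\le C\min\Big\{\frac1{1+t},\frac{\operatorname{dist}(u,v)^2}{t^2}\Big\}.\tag{A.2}$$
For the second bound, it suffices to take $u\sim v$. Translating $z$ into star 0 bounds the sum by a constant times the sum of the Dirichlet forms of $Q_t(\cdot,z)$ over $z$ in that star. By the spectral theorem, each is at most $Ct^{-1}\|Q_{t/2}(\cdot,z)\|_2^2\le Ct^{-2}$.

*2) Two lineages.* By voter-model duality [23], $\eta_t$ is obtained by running coalescing walks for time $t$ and giving each survivor an independent fair colour. If $T_{uv}$ is the meeting time of the walks from $u$ and $v$, then
$$\delta_{uv}(t)\equiv\Pr[\eta_t(u)\ne\eta_t(v)]=\tfrac12\Pr(T_{uv}>t).$$
The expected flip rate $\rho_z(t)=(2d_z)^{-1}\sum_{z'\sim z}\delta_{zz'}(t)$ is non-increasing in $t$. It equals $\rho_{\mathrm h}(t)$ at hubs and $\rho_{\mathrm l}(t)$ at leaves.

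The process $a\mapsto\sum_zQ_{t-a}(u,z)\eta_a(z)$ is a martingale on $[0,t]$. Computing variances from its jumps gives
$$\frac14=\frac14\sum_zQ_t(u,z)^2+\int_0^t\sum_zQ_a(u,z)^2\rho_z(t-a)\,da,\tag{A.3}$$
$$\delta_{uv}(t)=\frac14\sum_z[Q_t(u,z)-Q_t(v,z)]^2+\int_0^t\sum_z[Q_a(u,z)-Q_a(v,z)]^2\rho_z(t-a)\,da.\tag{A.4}$$
Equations (A.1) and (A.3) imply
$$[c_{\mathrm h}\rho_{\mathrm h}(t)+c_{\mathrm l}\rho_{\mathrm l}(t)]\log t\to\tfrac14.\tag{A.5}$$
Indeed, $\rho_z(t-a)\ge\rho_z(t)$ gives the upper bound, and in particular $\rho_z\to0$. For the lower bound, use $\rho_z(t-a)\le\rho_z(t/2)$ when $a\le t/2$. The remaining integral is at most $Ct^{-1}\int_0^{t/2}(\rho_{\mathrm h}+\rho_{\mathrm l})=o(1)$.

By (A.1), the meeting time of two walks has density at most $C/t$. Hence $\rho_z(t-a)-\rho_z(t)=O(t^{-1/2})$ for $a\le\sqrt t$. Using (A.2) for $a>\sqrt t$, we obtain from (A.4)
$$\delta_{uv}(t)=\alpha_{\mathrm h}(u,v)\rho_{\mathrm h}(t)+\alpha_{\mathrm l}(u,v)\rho_{\mathrm l}(t)+O\big(\operatorname{dist}(u,v)^2t^{-1/2}\big),\tag{A.6}$$
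where
$$\alpha_O(u,v)=\int_0^\infty\sum_{z\in O}[Q_a(u,z)-Q_a(v,z)]^2da\le C\log(2+\operatorname{dist}(u,v)).$$

If $u$ is a hub and $v\ne u$, then $\alpha_{\mathrm h}(u,v)>0$. When $v$ is a leaf of $u$, we have $\delta_{uv}=2\rho_{\mathrm l}$, so (A.6) makes $\rho_{\mathrm h}$ a fixed multiple of $\rho_{\mathrm l}$ up to $O(t^{-1/2})$. By (A.5), both $\rho_{\mathrm h}\log t$ and $\rho_{\mathrm l}\log t$ converge. The first limit is positive because $\rho_{\mathrm h}\ge D\rho_{\mathrm l}/(D+4)$.

Consequently, $\delta_{uv}(t)\log t$ converges to a limit of at most $C\log(2+\operatorname{dist}(u,v))$, and it is bounded by $C\operatorname{dist}(u,v)^2$ for $t\ge2$. The limit is positive for adjacent hubs. This proves the assertion about $\kappa$.

*3) Three lineages.* Take three independent paths, and let $I_{jk}$ indicate that paths $j$ and $k$ have not met by time $t$. Two applications of the Cauchy–Schwarz inequality give
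$$\mathbb E(I_{12}I_{23}I_{13})\le(\mathbb EI_{12}\,\mathbb EI_{23}\,\mathbb EI_{13})^{1/2},$$
a special case of Finner's inequality [24]. Let $\mathcal P_t$ be the partition of a finite set $W$ produced by the coalescing walks. It follows that
$$\Pr(|\mathcal P_t|\ge3)\le C(\log t)^{-3/2}.\tag{A.7}$$

*4) The limit.* For a proper non-empty $B\subset W$, put $p_B(t)=\Pr(\mathcal P_t=\{B,W\setminus B\})$. Fix $t_0$, and split this event according to whether $|\mathcal P_{t_0}|=2$ or $|\mathcal P_{t_0}|\ge3$.

After multiplication by $\log t$, the first part converges, by the Markov property, step 2 and dominated convergence. Let $\mathrm{diam}$ denote the diameter of the set of walkers at time $t_0$. The upper limit of the second part is at most
$$C\,\mathbb E\big[\log(2+\mathrm{diam});\,|\mathcal P_{t_0}|\ge3\big].$$
Splitting at $\mathrm{diam}=t_0$ and using (A.7) shows that this tends to 0 as $t_0\to\infty$. Thus $p_B(t)\log t$ converges.

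If $g$ depends only on $W$ and vanishes on constant colourings, then
$$\mathbb Eg(\eta_t)=\tfrac14\sum_Bp_B(t)g(\mathbf 1_B)+O\big((\log t)^{-3/2}\big).$$
Hence $\Lambda(g)$ exists, and
$$\sum_Bp_B(t)g(\mathbf 1_B)=\frac{\kappa\Lambda(g)+o(1)}{\log t}.\tag{A.8}$$
Linearity, positivity and the symmetries are inherited from the law of $\eta_t$. Finally, for any local $g$,
$$\frac d{dt}\mathbb Eg(\eta_t)=\frac{\kappa\Lambda(\mathcal L_0g)+o(1)}{8\log t}.$$
Since $g$ is bounded and $1/\log t$ is not integrable, (3) follows. ∎

### B. Proof of Theorem 1

We combine the backward tracing of [11], a two-block estimate in the spirit of [15], and convex Lyapunov functions as in [16].

Let $X_t(v)\in\mathbb R^4$ be the unit vector of the strategy at $v$, and let $\mathcal F_t$ be the history up to time $t$. Assume that the initial law is invariant under lattice translations. This holds in both parts of the theorem. Here $Q$ and $\Delta$ refer to the finite network, on which the time change of Appendix A gives
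$$\sum_uQ_a(v,u)^2\le C(a^{-1}+Z^{-1}).\tag{B.1}$$
Set
$$\ell=\log(1/\beta),\qquad\sigma=\beta^{-1}\ell^{-4},\qquad S=\beta^{-1}\ell^{1/2},\qquad U^a_t=Q_aX_t.$$
Note that $\varepsilon\asymp\beta/\ell$, that $\mu\le C\varepsilon$, and that eventually $Z^{-1}\le\beta$. Fix $\tau_0>0$ and write $\langle\phi\rangle=\varepsilon\int_0^{\tau_0/\varepsilon}\phi_t\,dt$.

By (2), the drift of $X(v)$ is $\Delta X(v)+\mathbf b(v)$, where
$$\mathbf b(v)=\beta h(v)+\mu\big(\tfrac14\mathbf 1-X(v)\big)+O(\beta^3),\qquad h(v)=\frac1{4d_v}\sum_{u\sim v}(P_u-P_v)\big(X(u)-X(v)\big).$$
Let $\chi(v)$ indicate that $v$ differs from some neighbour. Then $|\mathbf b(v)|\le C(\beta\chi(v)+\mu)$, and $v$ changes strategy at rate at most $\chi(v)+\mu$.

*1) Lineages.* Choose $c_0>0$ such that the hyperbolic tangent in (2) is at most $c_0\beta$ in modulus. Construct the process from Poisson arrows from $u$ to $v$. Ordinary arrows have rate $(1-c_0\beta)/(2d_v)$ and always cause copying. Two families of special arrows each have rate $c_0\beta/(2d_v)$ and cause copying with probability $\frac12+\tanh[\beta(P_u-P_v)/2]/(2c_0\beta)$.

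Trace a fixed finite set backwards from time $t$ to $t'=t-2\sigma\ge0$, along the ordinary arrows and the first special family. This gives coalescing walks independent of $\mathcal F_{t'}$. They encounter a special arrow or a mutation with probability $O(\beta\sigma)=O(\ell^{-4})$. Otherwise, each node carries the strategy of its ancestor at time $t'$.

Except with probability $O(\ell^{-2})$, the walks move at most $\ell\sqrt\sigma=o(L)$, and so agree with walks on the infinite network. Since $\log\sigma\sim\ell$, Appendix A gives $\mathbb E\chi_t(v)\le C/\ell$ for $t\ge2\sigma$. As $\varepsilon\sigma=O(\ell^{-5})$,
$$\langle\mathbb E\chi(v)\rangle\le C/\ell,\qquad\langle\mathbb E|\mathbf b(v)|\rangle\le C\varepsilon.\tag{B.2}$$

*2) Local averages vary slowly.* Put $\hat d_v=d_v/\sum_ud_u$ and
$$\|U\|^2=\mathbb E\sum_v\hat d_v|U(v)|^2,\qquad\mathcal E(U)=-\mathbb E\sum_v\hat d_v\,U(v)\cdot\Delta U(v).$$
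Translation invariance gives
$$\mathbb E|U(v)|^2\le C\|U\|^2,\qquad\mathbb E|U(z)-U(v)|^2\le C\operatorname{dist}(z,v)^2\mathcal E(U).$$

The derivative of $\|U_t^a\|^2$ is $-2\mathcal E(U_t^a)$ plus contributions from $\mathbf b$ and from the jumps. Integrating, and using $\|U^a\|\le1$, (B.1) and (B.2), we find
$$\langle\mathcal E(U^a)\rangle\le C\Big(\varepsilon+\frac1{\ell a}\Big).$$
The operator $\Delta$ is self-adjoint and non-positive. Diagonalising it gives
$$\|U^\sigma-U^S\|^2\le\|U^\sigma\|^2-\|U^S\|^2=2\int_\sigma^S\mathcal E(U^a)\,da.$$
The time average of the right-hand side is at most $C[\varepsilon S+\ell^{-1}\log(S/\sigma)]\le C\ell^{-1/2}$. Also, $\langle\mathcal E(U^S)\rangle\le C\varepsilon$. Thus, for all nodes $z,v$,
$$\big\langle\mathbb E|U^\sigma(z)-U^S(v)|\big\rangle\le C\big(\ell^{-1/4}+\operatorname{dist}(z,v)\sqrt\varepsilon\big).\tag{B.3}$$

We also have $\|\Delta U^S\|\le1/S$ and $|\mathbf b|\le C\beta$. By (B.1), the martingale part of $U^S(v)$ over a time $2\sigma$ has variance at most $C\beta\sigma$. Hence
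$$\mathbb E|U^S_t(v)-U^S_{t'}(v)|\le C\ell^{-2}.\tag{B.4}$$

*3) The selection term.* The function $h(u)$ depends only on the ball $W$ of radius 3 about $u$. It vanishes when $W$ carries a single strategy. Trace $W$ backwards as in step 1.

By (A.7), three or more lineages remain after time $\sigma$ with probability $o(1/\ell)$. Two remain and then merge during the next $\sigma$ with probability $o(1/\ell)$, because $\delta_{uv}(t)\log t$ converges. We may therefore let the two lineages move independently during this second period.

Let $\omega_B$ be the position of block $B$ after the first period, and let $\hat{\mathbb E}$ average over the walks. Write $h^{B,s,s'}(u)$ for the value of $h(u)$ when $B$ plays $s$ and $B^c=W\setminus B$ plays $s'$. Uniformly in the configuration at time $t'$,
$$\mathbb E[h_t(u)\mid\mathcal F_{t'}]=\frac12\sum_{B,s,s'}h^{B,s,s'}(u)\,\hat{\mathbb E}\Big[U^\sigma_{t',s}(\omega_B)\,U^\sigma_{t',s'}(\omega_{B^c});\,\mathcal P_\sigma=\{B,B^c\}\Big]+o(1/\ell).$$

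Average over $u$ with weights $Q_S(v,u)$, and replace both local averages by $\mathbf z=U^S_{t'}(v)$. The walks are independent of $\mathcal F_{t'}$, and two lineages remain with probability $O(1/\ell)$. By (B.3), the time-averaged mean absolute error is at most
$$C\ell^{-1}\big(\ell^{-1/4}+\sqrt{S\varepsilon}\big)+C\sqrt{\sigma\varepsilon}=o(1/\ell).$$

By (A.8), the $s$ component of the resulting expression is
$$\frac\kappa\ell\sum_{s'\ne s}z_sz_{s'}\sum_uQ_S(v,u)\Lambda(h_s(u))+o(1/\ell),$$
where $\Lambda$ is evaluated with colours 1 and 0 playing $s$ and $s'$. Translation invariance and (4) give $\sum_{u\in\text{star }0}d_u\Lambda(h_s(u))=2A_{ss'}$. The walker's position within its star converges in law to $d_u/(2D+4)$. The inner sum therefore tends to $A_{ss'}/(D+2)$. By the definition of $\varepsilon$,
$$\int_{2\sigma}^{\tau_0/\varepsilon}\mathbb E\Big|\beta\,\mathbb E[Q_Sh_t(v)\mid\mathcal F_{t'}]-\varepsilon\mathbf R_0(U^S_{t'}(v))\Big|\,dt\to0.\tag{B.5}$$

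*4) Convex test functions.* Let $Y_t=U_t^S(v)$, where $v$ is chosen independently with law $\hat d$. Let $H(\tau,\mathbf y)$ be smooth near $[0,\tau_0]\times\triangle^3$ and convex in $\mathbf y$. Apply Dynkin's formula to $H(\varepsilon t,Y_t)$ and treat the terms as follows.

- By convexity, $\nabla H(U(v))\cdot\Delta U(v)\le\Delta(H\circ U)(v)$. The right-hand side has mean zero under $\hat d$.
- By (B.1) and (B.2), the second-order jump terms contribute at most $C(\varepsilon\ell)^{-1}(S^{-1}+Z^{-1})\le C[\ell^{-1/2}+(\beta Z)^{-1}]=o(1)$.
- In the term $\beta\nabla H\cdot Q_Sh$, times below $2\sigma$ contribute $O(\beta\sigma)$. At later times, replacing $Y_t$ by $Y_{t'}$ inside $\nabla H$ costs $O(1/\ell)$ in total, by (B.4). We then condition on $\mathcal F_{t'}$, apply (B.5), and use (B.4) to return to $Y_t$.
- The mutation term supplies the rest of $\mathbf R_\theta$, up to $o(1)$. The $O(\beta^3)$ term is negligible.

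Uniformly for $\tau\le\tau_0$, we obtain
$$\mathbb EH(\tau,Y_{\tau/\varepsilon})\le\mathbb EH(0,Y_0)+\int_0^\tau\mathbb E\big[(\partial_\tau H+\nabla H\cdot\mathbf R_\theta)(a,Y_{a/\varepsilon})\big]da+o(1).\tag{B.6}$$

*5) Proof of (a).* Take $H=|\mathbf y-\mathbf y(\tau)|^2$. Independence and (B.1) give $\mathbb EH(0,Y_0)\to0$. Since $\mathbf R_\theta$ is Lipschitz, the integrand in (B.6) is at most $C\,\mathbb EH$. Gronwall's inequality gives $Y_{\tau/\varepsilon}\to\mathbf y(\tau)$ in mean square.

The degree-weighted frequencies equal $\sum_v\hat d_vU^S(v)$, so they also converge. They differ from the ordinary frequencies by at most a constant times the fraction of mixed stars. That fraction has mean $O(1/\ell)$ by step 1.

*6) Proof of (b).* A rest point $\mathbf y^\theta$ exists by Brouwer's theorem. It is interior because $\theta>0$, and it satisfies
$$(A\mathbf y^\theta)_s=\theta\Big(1-\frac1{4y_s^\theta}\Big).\tag{B.7}$$
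Put $H_\gamma(\mathbf y)=-\sum_sy^\theta_s\log(y_s+\gamma)$. Antisymmetry of $A$ and (B.7) give, in the interior,
$$\nabla H_0\cdot\mathbf R_\theta=-\frac\theta4\sum_s\Big(\frac{y_s}{y_s^\theta}+\frac{y_s^\theta}{y_s}-2\Big).\tag{B.8}$$
This is negative except at $\mathbf y^\theta$, which proves uniqueness.

The stationary distribution is unique, and hence translation invariant. Let $Y$ be any limit in law of $Y_0$ under it. By (B.6), $\mathbb E[\nabla H_\gamma(Y)\cdot\mathbf R_\theta(Y)]\ge0$ for every $\gamma>0$.

The integrand is $-\frac\theta4\sum_sy_s^\theta/(Y_s+\gamma)$ plus terms bounded uniformly in $\gamma$. Letting $\gamma\downarrow0$, monotone and dominated convergence show that $Y$ is almost surely interior and that (B.8) has non-negative mean. Hence $Y=\mathbf y^\theta$. We pass to the frequencies as in step 5. ∎

### C. Long-Run Behaviour of Eq. (6)

The arguments for $\theta=0$ are standard for zero-sum games [17].

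**Lemma 2.** *(a) If row $s$ of $A$ is non-negative, then every $s'$ with $A_{ss'}>0$ has long-run frequency 0.*

*(b) Suppose that $A_{iu,it}$, $A_{nu,iu}$, $A_{it,nu}$ and $A_{it,nt}$ are positive and that $A_{iu,nt}\ge0$. Then the long-run frequencies are $\mathbf y^*\propto(A_{nu,iu},A_{it,nu},0,A_{iu,it})$.*

*Proof.* (a) For $\theta=0$, we have $\frac d{d\tau}\log y_s\ge A_{ss'}y_{s'}$. Since $y_s\le1$, the function $y_{s'}$ is integrable. For $\theta>0$, (B.7) gives $y_{s'}^\theta\le\theta/A_{ss'}$.

(b) Direct substitution shows that $\mathbf y^*$ is the only point of $\triangle^3$ satisfying
$$y_{nt}=0,\qquad(A\mathbf y)_s=0\quad(s\ne nt).\tag{C.1}$$
It also shows that $\mathbf y^*\cdot A\mathbf y=cy_{nt}$, where $c=A_{it,nt}y_{it}^*+A_{iu,nt}y^*_{iu}>0$.

For $\theta=0$, the non-positive function $\sum_sy_s^*\log y_s$ thus has derivative $cy_{nt}$. Hence $y_{nt}$ is integrable, and the other three frequencies stay bounded away from 0. Integrating $\frac d{d\tau}\log y_s=(A\mathbf y)_s$ shows that every limit of the time averages satisfies (C.1).

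By (B.7), any limit $\mathbf y$ of $\mathbf y^\theta$ as $\theta\to0$ satisfies $A\mathbf y\le0$ componentwise. The identity $\mathbf y^*\cdot A\mathbf y=cy_{nt}$ then forces (C.1). ∎

### D. Proof of Theorem 2

*1) Payoffs from one group.* Consider a group of any size $N$ containing only strategies $s$ and $s'$. Let $P_s(k)$ and $P_{s'}(k)$ be the payoffs of a focal player with $k$ co-members of type $s$.

Suppose that $s$ invests and $s'$ does not. Put $T(k)=\mathbb Ef(m)/N$, where $m$ counts the $s$ players among $N_I$ randomly drawn co-members. Set $c_{it}=2r$, $c_{iu}=c_{nu}=1$ and $c_{nt}=r$. Then
$$P_{s'}(k)=c_{s'}T(k),\qquad P_s(k)=c_sT(k)+\mathbf 1_{\{s'=nt\}}\,r\frac{N-1-k}{k+1}T(k+1)-\frac{N_I}N\upsilon,\tag{D.1}$$
where $\upsilon$ is the fraction of co-members who are untrustworthy. The middle term is zero for $k=N-1$.

To see this, note that the expected income as a trustee is $T(k)$, multiplied by $r$ for a trustworthy player. Apart from refunding stakes, each trustworthy trustee returns exactly as much as it keeps. By symmetry, the $k+1$ players of type $s$ receive equal expected shares of these returns. The last term is the expected lost stake.

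*2) The law of $K$.* Let $D=0$. Let $\Gamma$ be the group centred at 0, and let $|\eta|$ count its nodes of colour 1. For $k=0,\dots,4$, define
$$q_k=\frac1{20}\Lambda\Big(\mathbf 1_{\{|\eta|=k\}}\sum_{v\in\Gamma}(1-\eta_v)|\nabla_v|\Big),\qquad q_k'=\frac1{20}\Lambda\Big(\mathbf 1_{\{|\eta|=k+1\}}\sum_{v\in\Gamma}\eta_v|\nabla_v|\Big).$$
The $q_k$ sum to 1, and we set $\Pr(K=k)=q_k$. Applying (3) to $\mathbf 1_{\{|\eta|>k\}}$ gives $q_k=q_k'$. Exchanging the colours gives $q'_k=q_{4-k}$. Thus $K$ is symmetric about 2, and $M$ is symmetric about $N_I/2$.

In (4), translate each of the five groups containing 0 onto $\Gamma$. This gives
$$A_{ss'}=5\sum_k[q_k'P_s(k)-q_kP_{s'}(k)]=5\,\mathbb E[P_s(K)-P_{s'}(K)].\tag{D.2}$$
Averages of gains from switching also appear in the fixation criteria of [19]. The equality $q_k=q_k'$ is a nonlinear analogue of Taylor's cancellation of benefits to neighbours [18].

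*3) The matrix.* Equations (D.1) and (D.2), with $\mathbb EK=2$, give
$$A_{nu,iu}=N_I,\qquad A_{it,nu}=(2r-1)\bar f-\frac{N_I}2,\qquad A_{it,nt}>0.$$
Clearly $A_{nu,nt}=0$. When everyone invests, switching from $it$ to $iu$ gains $(1-r)F/5$ per group, so $A_{iu,it}=(1-r)F$.

For $w\ge1$, we have $f(m)\ge m$, so $5T(k)\ge N_Ik/4$. Substituting in (D.1) gives
$$A_{iu,nt}\ge N_Ir\,\mathbb E(1-K/2)=0.$$

*4) Conclusion.* We have $\bar f=\sum_{j=1}^{N_I}\Pr(M\ge j)w^{j-1}$, which equals $N_I/2$ at $w=1$. It is constant if $N_I=1$. If $N_I\ge2$, then $\Pr(M\ge2)>0$, so $\bar f$ increases strictly to infinity. For $w\ge1$, the function $f$ is convex, and $\bar f=\frac12\mathbb E[f(M)+f(N_I-M)]$ gives (9). This proves (c).

If $r<r_c$, Lemma 2(a) applies with $s=nu$ and proves (a). If $r>r_c$, then $w>1$ by (c), and Lemma 2(b) gives (8). ∎

### E. Proof of Theorem 3

In this appendix, constants do not depend on $D$, and limits are taken as $D\to\infty$. The letters $x,y$ denote hubs.

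Put $d=D+4$, and let $J_x$ count the leaves of $x$ with colour 1. Split $\nabla_x=G_x+\nabla'_x$, where
$$G_x=D\eta_x-J_x,\qquad\nabla'_x=\sum_{y\sim x}(\eta_x-\eta_y).$$
The two parts never have opposite signs. The number of leaves disagreeing with $x$ is $|G_x|$. By the normalisation of $\Lambda$, we have $\Lambda(|\nabla_0'|)=8$.

Under $\mathcal L_0$, the number $|G_x|$ falls by one at rate $|G_x|$. It jumps to $D-|G_x|$ at rate $(|G_x|+|\nabla'_x|)/d$, when the hub changes colour.

*1) Mixed stars are rare.* Let $\zeta_x=(d\eta_x+J_x)/(d+D)$. Then $\mathcal L_0\zeta_x=-\nabla_x'/(d+D)$, and a change of the hub moves $\zeta_x$ by at least $1/2$. Hence
$$\mathcal L_0[\zeta_x(1-\zeta_x)]\le\frac{|\nabla'_x|}d-\frac{|G_x|}{4d},\qquad\mathcal L_0\sqrt{|G_x|/D}\le-\frac12\sqrt{|G_x|/D}+\frac{|G_x|+|\nabla'_x|}d.$$
The function $V_x=\sqrt{|G_x|/D}+4\zeta_x(1-\zeta_x)$ is at most $5\sqrt{|G_x|/D}$. It therefore satisfies
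$$\mathcal L_0V_x\le-V_x/10+5|\nabla_x'|/d.$$

Applying (3) to $V_0$, and then to $V_0V_y$ for $y\ne0$, gives $\Lambda(V_0)\le C/D$ and $\Lambda(V_0V_y)\le C/D^2$. Since $|G_x|\le DV_x$ and $\mathbf 1_{\{G_x\ne0\}}\le\sqrt D\,V_x$,
$$\Lambda(|G_0|)\le C,\qquad\Lambda(\mathbf 1_{\{G_0\ne0\}})\to0,\qquad\Lambda(|\nabla_0|\mathbf 1_{\{G_y\ne0\}})\to0\quad(y\ne0).\tag{E.1}$$
In particular, $\Lambda(\sum_{v\in\text{star }0}|\nabla_v|)\le C$. A uniform error in the payoffs thus changes $A$ by at most a constant times that error.

The set $\{|G_0|<j\}$ can be left only by a change of the hub. Applying (3) to its indicator gives
$$\Lambda\big(|G_0|\mathbf 1_{\{|G_0|=j\}}\big)\le\Lambda(|\nabla_0|)/d\le C/D\qquad(1\le j\le D).\tag{E.2}$$

*2) Balance relations.* Apply (3) to $|G_0|$ and to $G_0^2/D$. With (E.1), this gives, respectively,
$$8-2\Lambda(G_0^2)/D\to0,\qquad\Lambda(|G_0|)+8-4\Lambda(G_0^2)/D\to0.$$
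Hence
$$\Lambda(G_0^2)/D\to4,\qquad\Lambda(|G_0|)\to8.\tag{E.3}$$

Next, let $\Phi$ be a fixed function of finitely many hubs other than 0. By (E.1), $\Lambda(|G_0||\mathcal L_0\Phi|)\to0$. Also, $\mathcal L_0G_0=-(D/d)\nabla_0-G_0$. Applying (3) to $G_0\Phi$ therefore gives
$$\Lambda(\nabla_0\Phi)=\tfrac12\Lambda(\nabla_0'\Phi)+o(1).\tag{E.4}$$

Finally, let $\Psi$ be a fixed multilinear polynomial in finitely many hub variables. Each update changes only one $\zeta_x$. Apply (3) to $\Psi(\zeta)$, and then use (E.1) to replace $\zeta$ by $\eta$. The result is
$$\Lambda\Big(\sum_x\nabla'_x\,\partial_x\Psi(\eta)\Big)\to0.\tag{E.5}$$

*3) The case $w\le1$.* Since $f(m)\le m$, every group pays $O(1)$. Only the hub's $D$ two-player groups matter at leading order.

Write $b_{ss'}/2$ for the payoff of $s$ against $s'$ in such a group. A hub playing $s$ earns $\frac12[Db_{ss}-|G_0|(b_{ss}-b_{ss'})]+O(1)$. By (E.3), $\Lambda(|\nabla_0|)\to16$ and $\Lambda(|\nabla_0||G_0|)/D\to4$. Colour symmetry now gives
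$$\frac{4A_{ss'}}D\to3b_{ss}+b_{ss'}-b_{s's}-3b_{s's'}.$$
This has the form of the structure-coefficient rule of [21], with coefficient 3.

By (1), $b_{it,it}=2r$, and the other diagonal entries vanish. The difference $b_{ss'}-b_{s's}$ is $-2$ for $(it,iu)$, $(it,nu)$ and $(iu,nu)$, and 0 for $(it,nt)$. Thus
$$\frac4D\big(A_{it,iu},A_{it,nu},A_{it,nt},A_{nu,iu}\big)\to(6r-2,\;6r-2,\;6r,\;2),$$
and $A_{nu,nt}=0$. For large $D$, Lemma 2(a) applies with $s=it$ if $r>1/3$, and with $s=nu$ if $r<1/3$.

*4) The case $w>1$: $it$ against $iu$.* Let $N=D+5$ and $\Omega=F/N$ refer to a hub-centred group. Since $\Omega$ grows exponentially in $D$, the two-player groups contribute $o(\Omega)$.

Let colour 1 play $it$ and colour 0 play $iu$. By (1), a member $v$ of the group centred at $x$ earns
$$\Omega\,[1-(1-r)\eta_v+rJ_x/D+o(1)]$$
from it, uniformly over colourings. The constant term contributes nothing to (4), by colour symmetry. Moreover, $\sum_{v\in\text{star }0}\nabla_v=\nabla_0'$. Using (E.1) to replace $J_x/D$ by $\eta_x$, we get
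$$\frac{4A_{it,iu}}\Omega=-\frac{1-r}2\Lambda\big(5|\nabla_0|+|G_0|\big)+r\Lambda(\nabla_0'\eta_0)+r\Lambda\Big(\nabla_0\sum_{y\sim0}\eta_y\Big)+o(1).$$
The first term tends to $-44(1-r)$ by (E.3), and the second equals $4r$. The third tends to 0 by (E.4) and by (E.5) with $\Psi=\eta_0\sum_{y\sim0}\eta_y$. Therefore
$$A_{it,iu}/\Omega\to12r-11.\tag{E.6}$$

*5) The case $w>1$: investors against non-investors.* Let colour 1 play $s\in\{it,iu\}$ and colour 0 play $s'\in\{nt,nu\}$. Put $\lambda=1-p+p/w\in(0,1)$.

Suppose that a player has $j$ co-members of colour 0 in a hub-centred group. The number $I$ of these drawn as investors, when the player is a trustee, is hypergeometric. We have
$$T(N-1-j)/\Omega=\mathbb Ef(N_I-I)/F.$$
For fixed $j$, this tends to $\lambda^j$. For all $j$, it is at most $\mathbb Ew^{-I}\le\lambda^j$. The last inequality holds because $N_I/(N-1)\ge p$, and because sampling without replacement gives no larger an expectation of a convex function than sampling with replacement [25].

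The middle term of (D.1) is consequently $o(\Omega)$, uniformly in $j$. The group therefore pays $\Omega(c_v\lambda^j+o(1))$ to the player $v$, uniformly, where $c_v$ is $c_s$ or $c_{s'}$ according to the colour of $v$.

If $c_s\ge c_{s'}$, then $c_v\nabla_v\ge c_{s'}\nabla_v$ at every node. Hence
$$A_{ss'}\ge c_{s'}A_{iu,nu}-o(\Omega)\qquad\text{whenever }c_s\ge c_{s'}.\tag{E.7}$$

It remains to bound $A_{iu,nu}$. On $\{G_0\ne0\}$, star 0 has $|G_0|$ or $D-|G_0|$ leaves of colour 0. The contribution of its own group to $A_{iu,nu}/\Omega$ on this event is bounded in modulus by
$$C\Lambda\big(|G_0|(\lambda^{|G_0|}+\lambda^{D-|G_0|})\big)+o(1),$$
which tends to 0 by (E.2). For the other four groups of hub 0, (E.1) allows us to treat the neighbouring stars as unmixed.

Let $j_0$ count the hubs of colour 0 adjacent to hub 0. For $y\sim0$, let $j_y'$ count those adjacent to $y$, excluding hub 0. Set $\Phi=\sum_{y\sim0}\eta_y\lambda^{j'_y}$. Then
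$$4A_{iu,nu}/\Omega=\Lambda(\nabla_0'\eta_0\lambda^{j_0})+\Lambda(\nabla_0\Phi)+o(1).$$

Apply (E.5) to $\Psi=\eta_0\prod_{y\sim0}[\lambda+(1-\lambda)\eta_y]$, and translate each term to the origin. This gives
$$\Lambda(\nabla_0'\lambda^{j_0})+(1-\lambda)\Lambda(\nabla_0'\Phi)\to0.$$
Combining this with (E.4) and colour symmetry, we obtain
$$\frac{4A_{iu,nu}}\Omega=\Lambda\left(\eta_0j_0\Big[\lambda^{j_0}-\frac{\lambda^{j_0}-\lambda^{4-j_0}}{2(1-\lambda)}\Big]\right)+o(1).$$
The bracket equals $\lambda(1-\lambda)/2$ for $j_0=1$, and is at least $\lambda^4$ for $j_0\ge2$. Since $\Lambda(\eta_0j_0)=4$, it follows that $\liminf A_{iu,nu}/\Omega>0$.

Now take $D$ large. If $r<11/12$, then (E.6) and (E.7) show that $iu$ beats each of the other three strategies. If $r>11/12$, then $c_{it}=2r>1$, and they show the same for $it$. Lemma 2(a) completes the proof. ∎
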